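# How Manipulable Is a Budgeted Learner? Nearly Tight Bounds for a Fixed Number of Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner with $n$ actions and $m$ budgets plays $T$ rounds against an optimizer whose payoffs it does not know. For one budget, Fikioris, Sivan, and Tardos hold the optimizer to its Budgeted Stackelberg value plus $O(n\sqrt T)$. Their hidden factor depends only on the per-round budget and on the number of *outcomes*, the feedback vectors that the learner can observe. We show how far such a guarantee can be improved or extended.

Fix $m$ and constant per-round budgets. Assume $n^{m+1}\le T$, allow $T^{o(1)}$ outcomes, and leave the number of optimizer actions unrestricted. Up to factors $T^{o(1)}$ in $n$ and in the bound, the optimizer's minimax gain is
$$n^{(m+1)/2}\sqrt T\quad\text{for } m\le 4,\qquad\qquad n^{2+2/m}\,T^{1-2/m}\quad\text{for } m\ge 4 .$$
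Thus the linear dependence on $n$ is necessary for one budget, and the $\sqrt T$ rate extends to four budgets but not to five. The lower bound uses games that depend on $T$ and have at most $T^{1+o(1)}$ optimizer actions. It holds even for learners that ignore their budgets and their regret. The matching learner is budget-feasible and has $O(\sqrt{T\log T})$ regret on every stationary interval. It knows its own utilities and costs, and we do not claim that it is efficient.

## 1 Introduction

An algorithm that spends a budget on someone's behalf is predictable, and a patient opponent can plan against it. The benchmark for such an opponent is its *Budgeted Stackelberg Equilibrium* value $\mathtt{BSE}$ [FST26a], which it earns by committing to a mixed strategy against a learner that best responds within its per-round budget $\rho$. We call the optimizer's expected utility in excess of $\mathtt{BSE}\cdot T$ its *gain*.

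Fikioris, Sivan, and Tardos [FST26b] give a learner with one budget and $n_L$ actions that has low stochastic regret and limits the gain to
$$O\Big(\big(\sqrt{\hat n}\,n_L+\sqrt{n_L}/\rho\big)\big(\sqrt T+\hat n\big)\Big).\tag{1}$$
Here $\hat n$ counts the distinct utility-cost vectors that the optimizer can induce. They state the first factor with the number $n_O\ge\hat n$ of optimizer actions, but the proof in their Section 4.1 gives (1). So the guarantee involves only the learner's side of the game, however many actions the optimizer has behind each vector.

Their method leaves room for improvement in two places.

- *The factor $n_L$.* A budgeted best response mixes two actions, so they calibrate separately for each pair. Calibrating per action would save a factor $\sqrt{n_L}$, as it does without budgets. Their Appendix E shows that this particular shortcut fails, but does not exclude others.
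- *The single budget.* They represent the one mixing weight by a step function on an interval. A learner that consumes $m$ resources has $m$ mixing weights.

This leads to our question:

> *Can any learner improve the dependence on $n_L$ in (1), and for how many budgets is a $\sqrt T$ guarantee of this kind possible?*

**Our results.** Both answers come from one formula. Let
$$\mathcal M_m(n,T)=T\cdot\big(n^{m+1}/T\big)^{\min\{1/2,\;2/m\}} .$$

**Theorem 1.1** (Informal version of Theorems 5.2 and 6.1). *Fix $m\ge1$ and let $n^{m+1}\le T$.*

1. *There are learner utilities and costs with $m$ budgets, $\rho=1/2$, $T^{o(1)}$ outcomes, and at most $nT^{o(1)}$ actions, for which every learner concedes a gain of $\mathcal M_m(n,T)/T^{o(1)}$ to some non-adaptive optimizer with at most $T^{1+o(1)}$ actions.*
2. *For constant $\rho$, a computationally unrestricted learner with $n$ actions that knows its utilities and costs can limit every optimizer's gain to $O(\sqrt{\hat n}\,\mathcal M_m(n,T)\log T)$. It also respects all budgets and has $O(\sqrt{T\log T})$ regret on every stationary interval.*

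| Budgets $m$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\mathcal M_m(n,T)$ | $n\sqrt T$ | $n^{3/2}\sqrt T$ | $n^{2}\sqrt T$ | $n^{5/2}\sqrt T$ | $n^{12/5}T^{3/5}$ | $n^{7/3}T^{2/3}$ |

The lower bound has three consequences, for every constant $\varepsilon>0$.

- With one budget, no learner guarantees gain $\mathrm{poly}(\hat n)\,n_L^{1-\varepsilon}\sqrt T$. The exponent of $n_L$ in (1) is optimal.
- With $m\ge5$ budgets, no learner guarantees gain $\mathrm{poly}(\hat n,n_L)\,T^{1-2/m-\varepsilon}$. So (1) has no analog for five budgets.
- A guarantee of the form $\mathrm{poly}(\hat n,n_L)\,n_O^{\,c}\sqrt T$ with $c\ge 0$ requires $c\ge 1/2-2/m$.

The first follows by taking $n$ to be a small power of $T$, and the others by taking $n=1$. Like (1), these statements concern bounds that are uniform over games. Our hard games vary with $T$ and have very small utility gaps. We do not determine the best dependence on $\hat n$, or the rate in one fixed game as $T\to\infty$.

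### 1.1 Why Lower Bounds Are Hard: Two Challenges

**1. Miscalibration need not pay the optimizer.** The optimizer would like to bet separately against each response of the learner. But it must fix one payoff matrix, and its best payoff under a given outcome is a convex function of the learner's mixed strategy. Bets against nearby responses therefore interfere with each other, and the learner may profit by hedging between responses.

**2. There are few outcomes.** The optimizer must create many different situations by mixing only $T^{o(1)}$ outcomes. The benchmark then ranges over *all* mixtures, including those that describe no situation, and it breaks ties in the optimizer's favor. One overlooked mixture could raise $\mathtt{BSE}$ enough to erase the gain.

### 1.2 Our Techniques

**Audits.** The optimizer visits the leaves of a tree in order, and each internal node holds secret signs. At each node we build a bet that is fair during play. Under commitment, the bet loses in proportion to how much the commitment mixes the node's children.

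**Labels and pins.** An optimizer action is an outcome together with a *label*, which names a leaf and selects the secrets used in the bets. We add payoff terms, called *pins*, that have mean zero during play. Under commitment, they make it unprofitable to use a label that disagrees with the learner's response. Bets at different nodes then no longer interfere.

**Two places to store a label.** A best response can record a label in its support, which has about $n^{m+1}$ possible values. It can also record one of $N$ labels in its $m$ weights, at spacing $N^{-1/m}$. Pins based on weights have strength about $N^{-2/m}$, while $N$ separate bets yield $\sqrt{NT}$. The product grows with $N$ exactly when $m>4$.

### 1.3 Related Work

**Strategizing against learners.** This line of work begins with [BMSW18, DSS19], and [FST26a, FST26b] introduce budgets. The closest work to ours is [FST26b], whose negative examples concern particular algorithms and calibration errors.

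For a fixed polytope of strategies, [MMSS22] prevent manipulation by minimizing swap regret over the vertices. This suggests the factor $n^{(m+1)/2}$ as an upper bound when costs do not vary. [RZ24] exploit learners through many optimizer actions with identical feedback, a device that we also use. [ACMMSS25] distinguish learners that observe actions from those that observe only rewards.

**Lower bounds for swap regret and calibration.** Classical bounds appear in [BM07, Ito20]. Adversaries that traverse a random tree appear in [DDFG24, PR24, DFGSZ24, Pen25]. Tests that have mean zero now but detect future outcomes are used in [Tan26], which credits them to Zou. Our audits belong to this family. Those works bound regret or calibration error, and do not address the two challenges above.

**Tools.** Our locally consistent marginals are those of [SA90]. Our upper bound combines known ingredients: the reserve rule and dual-weighted tests of [FST26b], defensive forecasting [VTS05], the product potential of [CMS07], chaining [CL99], and the entropy of convex functions [Bro76].

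## 2 Model and Definitions

We use the model of [FST26b] with $m$ resources and an unbudgeted optimizer. A *learner's game* consists of a set $K$ of $\hat n$ outcomes, a per-round budget $\rho\in(0,1]$, and matrices $U_L,C^1,\dots,C^m\in[0,1]^{K\times n_L}$. One *null* action always has zero costs. The learner may spend $\rho T$ of each resource. We allow two outcomes to have equal rows, which can only overcount the $\hat n$ in (1).

Each optimizer action induces one outcome, and $U_O\in[0,1]^{n_O\times n_L}$ gives the optimizer's payoffs. For $x\in\Delta(K)$, let
$$\mathrm{BR}(x)=\arg\max\big\{x^\top U_Ly:\ y\in\Delta_{n_L},\ x^\top C^iy\le\rho\ \text{ for all } i\in[m]\big\}.$$
Then $\mathtt{BSE}$ is the maximum of $\xi^\top U_Oy$ over mixed strategies $\xi$ and $y\in\mathrm{BR}(x)$, where $x$ is the outcome distribution of $\xi$.

The players move simultaneously. The learner knows its game and $T$ and sees the outcome after each round, but it does not know $U_O$. An interval $I$ is *stationary* if the optimizer's actions in $I$ are fresh draws from one mixed strategy. If $x$ is its outcome distribution and $y^\star\in\mathrm{BR}(x)$, the *regret* on $I$ is $|I|\,x^\top U_Ly^\star$ minus the learner's expected utility on $I$.

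For a function $\phi$ and a measure $\mu$ on a finite set, write $\phi(\mu)=\sum_s\mu(s)\phi(s)$. In particular, we identify functions on $K$ with affine functions on $\Delta(K)$. We write $\log$ for the base-2 logarithm.

**Traps.** A *$(T,g)$-trap* consists of a learner's game with $\rho=1/2$, a finite set $W$ of labels, a fixed sequence $w^{(1)},\dots,w^{(T)}\in W$, and a random *secret* $\sigma$ with finitely many values. The optimizer's actions are the pairs $(k,w)\in K\times W$, and $(k,w)$ induces outcome $k$. The secret determines a payoff matrix $P_\sigma$ with entries in $[-1,1]$ and distributions $x_{1,\sigma},\dots,x_{T,\sigma}\in\Delta(K)$. We require two properties.

- **(Commitment)** For every secret, the BSE value of $P_\sigma$ is at most $0$.
- **(Play)** Given $\sigma$, draw $k_t\sim x_{t,\sigma}$ independently. Then the actions $j_t$ of every learner, budget-feasible or not, satisfy $\mathbb E\,P_\sigma[(k_t,w^{(t)}),j_t]\ge g$ for every $t\le T$.

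A trap is also a trap for every shorter horizon. By averaging, every learner has a secret for which the optimizer with $U_O=(1+P_\sigma)/2$ gains at least $gT/2$ non-adaptively. The label sequence is fixed, so seeing the optimizer's actions would not help the learner.

A trap is *balanced* if its non-null actions are split into groups $0,\dots,m$ such that every best response gives each group probability at least $1/(4m)$.

## 3 Audits (Fair in Play, Losing Under Commitment)

This section builds the bet at one node of the tree. Fix $b\ge1$.

- A *digit* is a string $d\in\{0,1\}^b$. Digits are ordered lexicographically.
- A *symbol* is a string $s\in\Sigma=\{0,+1,-1\}^b$. Its digit $|s|$ is its entrywise absolute value.
- A *key* $\sigma$ assigns a sign to each binary string of length less than $b$. It encodes $d$ as the symbol $\mathrm{enc}_\sigma(d)$ whose $i$-th entry is $d_i\,\sigma(d_{<i})$.

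Let $\mathrm{off}_d(s)=\mathbb 1[\,|s|\ne d\,]$.

**Lemma 3.1.** *For every $\nu\in(0,1]$ there is a set of at most $2^{b+1}b\log(64b/\nu)$ audits. Each audit $A$ has a digit $d(A)$, a score $\mathrm{sc}_A:\Sigma\to[0,1]$, and, for each key $\sigma$, a bet $\theta_{A,\sigma}:\Sigma\to[-8b,8b]$. They satisfy:*

*(a) If $\mu$ is a nonnegative measure on $\Sigma$ and $A$ maximizes $\mathrm{sc}_A(\mu)$, then for every key,*
$$\theta_{A,\sigma}(\mu)\le-\mathrm{off}_{d(A)}(\mu)+\nu\,\mu(\Sigma).$$

*(b) For a uniformly random key, every audit $A$, and every digit $d$,*
$$\mathbb E\big[\theta_{A,\sigma}(\mathrm{enc}_\sigma(d))\ \big|\ \mathrm{enc}_\sigma(d')\text{ for all }d'\le d\big]=0 .$$

An audit finds a position where $\mu$ splits and guesses the key's sign there. Under commitment, a right guess costs the optimizer on the earlier side of the split. A wrong guess means that $\mu$ uses symbols that the key never produces, and these are penalized.

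*Proof.* Let $\varepsilon$ be the largest power of $1/2$ that is at most $\nu/(16b)$. An audit is the following sequence of choices. Each option carries a function $\Sigma\to[0,1]$.

1. Choose the bits of $d=d(A)$ in order. An option carries the indicator that $|s|$ starts with the resulting prefix.
2. Choose $i\in[b]$. The option carries the indicator that $|s|$ first differs from $d$ at position $i$. Put $u=d_{<i}$, and for $z\in\{0,\pm1\}$ let $\chi_z(s)=\mathbb 1[\,|s|_{<i}=u,\ s_i=z\,]$.
3. Choose $z\in\{\pm1\}$. The option carries $\chi_z$.
4. Start from $\omega=1$. While $\omega>\varepsilon$, either stop, which carries $\chi_z$, or halve $\omega$, which carries $\omega\chi_0$ with the value of $\omega$ before halving.

There are $2^b\cdot b\cdot 2\cdot(1+\log(1/\varepsilon))$ audits, which is within the claimed bound. If the chosen options carry $\phi_1,\phi_2,\dots$, define
$$\mathrm{sc}_A=\sum_{t\ge1}(\varepsilon/2)^t\phi_t,\qquad \theta_{A,\sigma}=-4b\big(\omega z\,\sigma(u)\,\chi_0+2\chi_{-\sigma(u)}\big).$$
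The two indicators have disjoint supports, so $|\theta_{A,\sigma}|\le 8b$.

For (a), by homogeneity we may assume $\mu(\Sigma)=1$. The terms after step $t$ sum to at most $\varepsilon(\varepsilon/2)^t$. Hence each choice of a maximizing audit has $\mu$-value within $\varepsilon$ of the best option at that step.

Write $X=\mathrm{off}_d(\mu)$, and abbreviate $\chi_z(\mu)$ to $\chi_z$. Steps 1 and 2 show that $\chi_0$ and $\chi_{+1}+\chi_{-1}$ are both at least $X/b-2\varepsilon$. Step 3 gives $\chi_z\ge (X/b-3\varepsilon)/2$. Step 4 gives $\omega\chi_0\le\chi_z+\varepsilon$, and also that either $\omega=1$ or $2\omega\chi_0\ge\chi_z-\varepsilon$. In both cases,
$$\omega\chi_0\ge X/(4b)-2\varepsilon .$$
If $z=\sigma(u)$, the parenthesis in $\theta_{A,\sigma}(\mu)$ is at least $\omega\chi_0$. Otherwise it equals $2\chi_z-\omega\chi_0\ge\omega\chi_0-2\varepsilon$. Therefore $\theta_{A,\sigma}(\mu)\le-X+16b\varepsilon\le -X+\nu$.

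For (b), let $d$ be any digit. The indicator $\chi_{-\sigma(u)}$ vanishes on every encoding under $\sigma$. The indicator $\chi_0$ is nonzero at $\mathrm{enc}_\sigma(d)$ exactly when $d$ starts with $u0$. In that case no $d'\le d$ starts with $u1$, so $\sigma(u)$ is independent of the encodings we condition on. ∎

## 4 Storing a Label in the Weights (Dependence on $T$)

**Proposition 4.1.** *Let $b$ be a positive multiple of $m$, let $D\ge2$ and $L\ge1$ be integers, and put $N=2^{bD}$. There is a balanced $(NL,g)$-trap with $N$ labels, at most $D^29^b$ outcomes, at most $\Gamma\log(2L)$ learner actions, and*
$$g\ge N^{-2/m}L^{-1/2}/\Gamma,\qquad\text{where }\ \Gamma=2^{O(b)}(bD)^{O(D)} .$$

We first describe the outcomes and the pins. We then build the game and verify the two trap properties.

### 4.1 Addresses, Outcomes, and Pins

**Addresses.** Put $q=2^{b/m}$ and identify digits with vectors in $\{0,\dots,q-1\}^m$. A label is a sequence $w=(w_1,\dots,w_D)$ of digits, one for each *level*. Let $r=1/(8q)$, and for $\ell\in[D+1]$ let $h_\ell=r^{\ell-1}$ and
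$$a(w)=\sum_{i\le D}r^iw_i,\qquad a_{<\ell}(w)=\sum_{i<\ell}r^iw_i,\qquad Q_\ell=\langle a,a_{<\ell}\rangle,\qquad Q'_\ell=Q_\ell-\tfrac12\|a_{<\ell}\|_2^2 .$$
Distinct prefixes $w_{<\ell}$ give distinct points $a_{<\ell}(w)\in h_\ell\mathbb Z^m$. Since $(q-1)\sum_{t\ge1}r^t\le1/8$, we have $\|a-a_{<\ell}\|_\infty\le h_\ell/8$.

**Outcomes.** An outcome reveals symbols at two levels, and one coin:
$$K=\{(i,i',s,s',\zeta):\ 1\le i<i'\le D,\ \ s,s'\in\Sigma,\ \ \zeta\in\{\pm1\}\}.$$
Let $H=\binom D2$, so $|K|=2H9^b$. Write $\zeta(k)$ for the coin of $k$.

A vector $x\in\mathbb R^K$ defines one *table* $H\sum_\zeta x(i,i',\cdot,\cdot,\zeta)$ for each pair of levels. Call $x$ *consistent* if every table sums to $1$ and all tables containing a level have the same marginal at that level. Consistent vectors form an affine subspace that contains the uniform distribution $\bar x$. Let $\Pi$ be the orthogonal projection onto it, and let $e(x)=x-\Pi x$. For $x\in\Delta(K)$ we have $\|e(x)\|_\infty\le\|x-\bar x\|_2\le1$.

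For each $\ell\in[D]$, fix a table containing level $\ell$ and let $\mu_\ell(x)$ be its marginal at that level. For $x\in\Delta(K)$, this is a nonnegative measure of mass at most $H$.

**Estimators.** Each of $a,a_{<\ell},Q_\ell,Q'_\ell$ is a sum of nonnegative terms that involve at most two levels. Assign each term to a pair containing its levels. The *estimator*, marked with a hat, maps $(i,i',s,s',\zeta)$ to $H$ times the sum of the terms assigned to $(i,i')$, evaluated at $|s|,|s'|$. Thus $\hat a,\hat a_{<\ell}\in[0,H/8]^m$ and $\hat Q_\ell,\hat Q'_\ell\in[0,mH/64]$. Define
$$G_\ell(x)=\hat Q_\ell(x)-\langle\hat a(x),\hat a_{<\ell}(x)\rangle,\qquad \Phi_{\ell,w}(x)=\hat Q'_\ell(x)-Q'_\ell(w)+\langle a(w)-\hat a(x),\hat a_{<\ell}(x)\rangle .$$
These ranges imply that $G_\ell$, $\Phi_{\ell,w}$, and $\mathrm{off}_d(\mu_\ell(\cdot))$ are $mH^2$-Lipschitz on $\Delta(K)$ in the $\ell_1$ norm.

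A consistent distribution gives a joint law to the digits $d_i,d_{i'}$ at any two levels. Write
$$\mathrm{cov}_{ii'}=\mathbb E\langle d_i-\mathbb Ed_i,\ d_{i'}-\mathbb Ed_{i'}\rangle,\qquad S_\ell=\sum_{i<\ell}r^{2i}\,\mathrm{cov}_{ii}.$$
So $S_\ell$ measures how mixed the first $\ell-1$ digits are. The next lemma says that $G_\ell$ detects this mixing, and that $\Phi$ pins the label when there is little of it.

**Lemma 4.2.** *Let $x$ be a consistent distribution and let $\ell\in[D+1]$.*

*(a) $\frac34S_\ell\le G_\ell(x)\le\frac54S_\ell$.*

*(b) If $S_\ell\le h_\ell^2/4$, there is a prefix $v^\star$ such that every label $w$ satisfies*
$$\Phi_{\ell,w}(x)\le S_\ell-\tfrac{h_\ell^2}{16}\,\mathbb 1[w_{<\ell}\ne v^\star].$$

*Proof.* Let $(\tilde d_i,\tilde d_{i'})$ be an independent copy of $(d_i,d_{i'})$. Because digits are integer vectors,
$$|\mathrm{cov}_{ii'}|=\tfrac12\big|\mathbb E\langle d_i-\tilde d_i,\ d_{i'}-\tilde d_{i'}\rangle\big|\le\tfrac{q-1}2\,\mathbb E\|d_i-\tilde d_i\|_1\le(q-1)\,\mathrm{cov}_{ii}.$$
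Hence
$$\sum_{i<\ell}\sum_{i'>i}r^{i+i'}|\mathrm{cov}_{ii'}|\le S_\ell/8.\tag{2}$$
Now $G_\ell(x)=\sum_{i<\ell}\sum_{i'\le D}r^{i+i'}\mathrm{cov}_{ii'}$. Its diagonal terms sum to $S_\ell$, and each pair in (2) occurs at most twice. This proves (a).

For (b), put $\Delta=\hat a_{<\ell}(x)-a_{<\ell}(w)$. Writing each second moment as a covariance plus a product of means gives
$$\Phi_{\ell,w}(x)=\Big[\tfrac12S_\ell+\sum_{i<\ell}\sum_{i'>i}r^{i+i'}\mathrm{cov}_{ii'}\Big]-\tfrac12\|\Delta\|_2^2+\langle a(w)-a_{<\ell}(w),\Delta\rangle .$$
By (2),
$$\Phi_{\ell,w}(x)\le\tfrac58S_\ell+\sum_{p=1}^m\Big(\tfrac{h_\ell}8|\Delta_p|-\tfrac12\Delta_p^2\Big).\tag{3}$$

For $i<\ell$, let $v_i^\star$ be a nearest integer vector to $\mathbb Ed_i$, and let $a^\star=\sum_{i<\ell}r^iv_i^\star$. An integer random variable whose mean is at distance $t\le\frac12$ from $\mathbb Z$ has variance at least $t-t^2\ge t/2$. Therefore
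$$\|\hat a_{<\ell}(x)-a^\star\|_1\le2\sum_{i<\ell}r^i\,\mathrm{cov}_{ii}\le 2S_\ell/h_\ell\le h_\ell/2 .$$
The coordinates where $a_{<\ell}(w)$ agrees with $a^\star$ thus contribute at most $S_\ell/4$ to (3) in total. Any other coordinate has $|\Delta_p|\ge h_\ell/2$ and contributes at most $-h_\ell^2/16$. Such a coordinate exists whenever $w_{<\ell}\neq v^\star$. ∎

### 4.2 The Game

**Parameters and secret.** Set
$$R=64bmH,\qquad J=9|K|mH^2R^{D+1},\qquad \alpha=\frac1{16J\sqrt L},\qquad \gamma=\frac{\alpha h_{D+1}^2}{128J}.$$
For $0\le\ell\le D+1$, let $\delta_\ell=9|K|mH^2R^\ell\gamma$. In particular, $\delta_{D+1}=J\gamma=\alpha h_{D+1}^2/128$. Use the audits of Lemma 3.1 with $\nu=\gamma$.

The secret contains a key $\sigma[v]$ for each sequence $v$ of fewer than $D$ digits, and a sign $\zeta_w$ for each label. All of these are uniform and independent.

**Modes.** The learner will choose a *mode* $c$. Each mode has a target $\tau_c:K\to\mathbb R^m$, a score $V_c(x)$, and an optimizer payoff $O_c(k,w)$. There are three kinds.

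*Audit modes* $(\ell,A)$, for $\ell\in[D]$, have $\tau_c=\hat a_{<\ell}$ and
$$V_c=\delta_\ell-G_\ell(x)+\tfrac\gamma2\,\mathrm{sc}_A(\mu_\ell(x)),\qquad O_c=\hat Q'_\ell(k)-Q'_\ell(w)+\frac{h_\ell^2}{256bH}\,\theta_{A,\sigma[w_{<\ell}]}(\mu_\ell(k))+\gamma .$$

*Guess modes* $(\ell,z)$, for $\ell=D+1$ and $z=\pm1$, have $\tau_c=\hat a_{<\ell}$ and
$$V_c=\delta_\ell-G_\ell(x)+\tfrac\gamma2\,z\,\zeta(x),\qquad O_c=\hat Q'_\ell(k)-Q'_\ell(w)+\frac{h_\ell^2}{32}(\zeta_w-z)\,\zeta(k)-3\delta_\ell .$$

*Alarm modes* $(k',z)$, for $k'\in K$ and $z=\pm1$, have $\tau_c=0$ and
$$V_c=M\big(z\,e_{k'}(x)/\gamma-2\big),\qquad O_c=\gamma-z\,e_{k'}(k).$$
Here $M>0$ bounds the absolute values of all audit and guess scores on $\Delta(K)$.

In the first two kinds, call the third term of $O_c$ the *bet*. It depends on the label only through $w_{<\ell}$, and changing the label changes it by at most $h_\ell^2/16$.

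**Matrices.** The scores are quadratic in $x$, and the budgets are what make them implementable. Let $\lambda=\hat a+\mathbf 1$. In every mode, $u_c(x)=V_c(x)-\langle\lambda(x),\tau_c(x)\rangle$ is affine in $x$, so it is a function of the outcome.

Let $\Theta=mH$. For $i\in\{0,\dots,m\}$, let $\beta_i=\mathbf e_i-\frac1{2m}\mathbf 1\in\mathbb R^m$, where $\mathbf e_0=0$ and the other $\mathbf e_i$ are the unit vectors. The learner has an action $(c,i)$, in group $i$, for each $c$ and $i$. Its entries are
$$\begin{aligned}
\text{learner's costs:}\quad&\tfrac12\big(\mathbf 1+\beta_i-\tau_c(k)/\Theta\big),\\
\text{learner's utility:}\quad&\tfrac12+\kappa\big(u_c(k)+\Theta\langle\lambda(k),\beta_i\rangle\big),\\
\text{optimizer's payoff:}\quad&O_c(k,w)+\Theta\langle a(w)-\hat a(k),\beta_i\rangle .
\end{aligned}$$
The null action has zero costs and zero utility, and it pays the optimizer $\gamma$.

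Since $\|\tau_c\|_1\le\Theta/8$, the costs lie in $[0,1]$. So do the utilities for sufficiently small $\kappa>0$. The payoffs are at most $2mH^2$ in absolute value, and we divide by this number at the end.

**Lemma 4.3.** *For sufficiently small $\kappa$, every $x\in\Delta(K)$ and $y\in\mathrm{BR}(x)$ satisfy the following. The null action has probability zero. The mode distribution $\pi$ of $y$ is supported on maximizers of $V_c(x)$. Finally,*
$$\Theta\sum_{c,i}y_{c,i}\,\beta_i=\sum_c\pi_c\,\tau_c(x).\tag{4}$$
*In particular, each group has probability at least $1/(4m)$.*

*Proof.* Let $y_\bot$ be the probability of the null action. The budget constraints say that the left side of (4) is at most the right side plus $\Theta y_\bot\mathbf 1$. Since $\lambda>0$, a feasible $y$ has utility at most
$$\tfrac12(1-y_\bot)+\kappa\Big(\sum_c\pi_cV_c(x)+\Theta y_\bot\|\lambda(x)\|_1\Big),$$
with equality only if all budgets bind. For small $\kappa$, uniformly in $x$, this is at most $\frac12+\kappa\max_cV_c(x)-y_\bot/4$.

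The value $\frac12+\kappa\max_cV_c(x)$ is attainable: take a maximizing mode $c$, give $(c,i)$ probability $\frac1{2m}+\tau_c(x)_i/\Theta$ for $i\ge1$, and give the rest to $(c,0)$. So every best response makes all these inequalities tight, which proves the three claims. By (4), each group $i\ge1$ has probability at least $1/(2m)$, and group $0$ has probability at least $3/8$. ∎

### 4.3 The Game Is a Trap

**Lemma 4.4.** *For every secret, the BSE value is at most $0$.*

An audit mode wins only if the earlier levels are nearly pure and its own level is substantially mixed. The first fact makes the pin cheap, and the second makes the bet lose.

*Proof.* Fix a mixed strategy $\xi$ with outcome distribution $x$. By (4), its payoff against any best response is $\sum_c\pi_cF_c$, where
$$F_c=\mathbb E_{(k,w)\sim\xi}\big[O_c(k,w)+\langle a(w)-\hat a(k),\tau_c(x)\rangle\big].$$
It suffices to show $F_c\le0$ for each maximizer $c$ of $V_c(x)$.

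If $c=(k',z)$ is an alarm, then $V_c(x)\ge-M$. Hence $z\,e_{k'}(x)\ge\gamma$ and $F_c\le0$. From now on, let $c$ be an audit or guess mode of level $\ell$.

*Rounding to a consistent distribution.* All alarm scores are at most $M$, so $\|e(x)\|_\infty\le3\gamma$. Put $t=3\gamma|K|\le1$ and $x'=(1-t)\Pi x+t\bar x$. This vector is consistent and nonnegative. Since $x-x'=(1-t)e(x)+t(x-\bar x)$, we have $\|x-x'\|_1\le 9\gamma|K|$. Moving from $x$ to $x'$ therefore changes each of the three Lipschitz quantities by at most $\delta_0$. Below, $S_\ell$ and $\mathrm{cov}$ refer to $x'$.

*The label is pinned.* The last term of each audit or guess score is at most $\delta_0/2$ in absolute value. Optimality of $c$ gives
$$\delta_\ell-G_\ell(x')\ge\delta_{\ell'}-G_{\ell'}(x')-3\delta_0\qquad\text{for all }\ell'\in[D+1].\tag{5}$$
Take $\ell'=1$, where $G_1=0$. Then $G_\ell(x')\le\delta_\ell$, so Lemma 4.2(a) gives $S_\ell\le2\delta_\ell\le h_\ell^2/4$.

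Let $v^\star$ be the prefix from Lemma 4.2(b). Apart from the bet and the final constant in $O_c$, the quantity $F_c$ equals $\mathbb E_\xi\,\Phi_{\ell,w}(x)$. A prefix other than $v^\star$ loses $h_\ell^2/16$ in our bound on $\Phi$, and it improves the bet by at most that much. Consequently,
$$F_c\le2\delta_\ell+\delta_0+(\text{expected bet under }x\text{ with prefix }v^\star)+(\text{final constant}).\tag{6}$$

*Guess modes.* Optimality gives $z\,\zeta(x)=|\zeta(x)|$, so the expected bet in (6) is nonpositive. The constant is $-3\delta_\ell$, so $F_c\le0$.

*Audit modes.* Take $\ell'=\ell+1$ in (5). Lemma 4.2(a) gives $\frac54S_{\ell+1}\ge\delta_{\ell+1}-2\delta_\ell$. Since $R\ge64$,
$$r^{2\ell}\,\mathrm{cov}_{\ell\ell}=S_{\ell+1}-S_\ell\ge\delta_{\ell+1}/2 .$$
Every digit $d$ satisfies $\mathrm{cov}_{\ell\ell}\le mq^2\,\mathrm{off}_d(\mu_\ell(x'))$, and $r^{2\ell}q^2=h_\ell^2/64$. Hence $\mathrm{off}_d(\mu_\ell(x'))\ge32\delta_{\ell+1}/(mh_\ell^2)$.

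The audit $A$ maximizes $\mathrm{sc}_A(\mu_\ell(x))$, and $\nu H\le\delta_0$. Lemma 3.1(a) gives
$$\theta_{A,\sigma[v^\star]}(\mu_\ell(x))\le-\frac{32\delta_{\ell+1}}{mh_\ell^2}+2\delta_0\le-\frac{16\delta_{\ell+1}}{mh_\ell^2}.$$
The expected bet in (6) is thus at most $-\delta_{\ell+1}/(16bmH)=-4\delta_\ell$. We conclude that $F_c\le-2\delta_\ell+\delta_0+\gamma\le0$. ∎

*Proof of Proposition 4.1.* It remains to describe the play. The optimizer uses the labels in lexicographic order, each for $L$ rounds. Under label $w$, the symbol at level $\ell$ is $\mathrm{enc}_{\sigma[w_{<\ell}]}(w_\ell)$. Each outcome consists of a uniformly random pair of levels, their symbols, and an independent coin with mean $\alpha\zeta_w$.

Given the secret, this outcome distribution is consistent, and each estimator has mean equal to its true value at $w$. So $\hat Q'_\ell(k)-Q'_\ell(w)$, $a(w)-\hat a(k)$, and $e(k)$ all have mean zero. We now consider the learner's possible actions.

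- The null action and the alarms pay $\gamma$ in expectation.
- An audit mode $(\ell,A)$ pays $\gamma$ plus a fixed multiple of the bet at the current level-$\ell$ symbol. The learner's history depends on $\sigma[w_{<\ell}]$ only through encodings of digits $d'\le w_\ell$. By Lemma 3.1(b), the bet has mean zero given this history.
- A guess mode pays $\delta_{D+1}-4\delta_{D+1}z\zeta_w$ in expectation, given the secret.

Let $Z$ be the learner's guess $z$ in the current round, or $0$ if it does not guess. The expected payoff is at least $\gamma-4\delta_{D+1}\mathbb E[Z\zeta_w]$.

The history depends on $\zeta_w$ only through at most $L$ coins. Each has Kullback–Leibler divergence $\alpha\ln\frac{1+\alpha}{1-\alpha}\le4\alpha^2$ between the two values of $\zeta_w$. Pinsker's inequality gives $\mathbb E[Z\zeta_w]\le2\alpha\sqrt L=1/(8J)$. The expected payoff is therefore at least $\gamma/2$ in every round.

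After normalization, $g=\gamma/(4mH^2)$. The bound on $g$ follows from $h_{D+1}^2=64^{-D}N^{-2/m}$ and $m\le b$. The number of learner actions is at most
$$1+(m+1)\big(D\,2^{b+1}b\log(64b/\gamma)+2+2|K|\big)\le\Gamma\log(2L).$$
Lemmas 4.3 and 4.4 give balance and the commitment property. ∎

## 5 Storing a Label in the Support (Dependence on $n_L$)

In a balanced trap, every best response uses all $m+1$ groups. We now let each group record a different part of a new label. Multiplying the number of actions by about $n$ then makes room for $n^{m+1}$ independent copies of the trap.

**Proposition 5.1.** *Take a balanced $(T_0,g)$-trap with $g>0$, outcomes $K$, labels $W$, and $n_0$ learner actions. For integers $b,E\ge1$, put*
$$D=(m+1)E,\qquad R=90bmD,\qquad g'=gR^{-D-1}/2 .$$
*There is a $(2^{bD}T_0,g')$-trap with $D3^b|K|$ outcomes, $2^{bD}|W|$ labels, and at most $n_0\big(2^{b+1}b\log(128b/g')\big)^E$ learner actions.*

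*Proof.* Let $\nu=g'/2$, and use the audits of Lemma 3.1 with this $\nu$.

*Approximate best responses.* There is an $\varepsilon\in(0,\frac12)$ with the following property in the given trap. If $y$ is feasible for $x$ and within $2\varepsilon$ of the optimal utility, then:

- each group has probability at least $1/(5m)$; and
- $\xi^\top P_\sigma y\le\nu$ for every secret and every $\xi$ with outcome distribution $x$.

Otherwise, take a convergent sequence of counterexamples with $\varepsilon\to0$ and a common secret. The optimal utility is lower semicontinuous in $x$, since mixing in the null action makes any feasible strategy strictly feasible. So the limit is an exact best response, which contradicts balance or the commitment property.

*The learner's game.* Assign $E$ of the levels $1,\dots,D$ to each group. A new outcome is a triple $k'=(k,\ell',s)\in K\times[D]\times\Sigma$. Let $\mu_\ell(k')$ be the unit mass at $s$ if $\ell'=\ell$, and zero otherwise.

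A new learner action is an old action $j$ together with an audit $A_\ell$ for each level assigned to the group of $j$. The null action has no levels. The costs are those of $j$, and the utility is
$$(1-\varepsilon)\,U_L[k,j]+\varepsilon\sum_{\ell\text{ of }j}\mathrm{sc}_{A_\ell}(\mu_\ell(k'))\in[0,1].$$

*The optimizer.* A new label is a pair $(v,w)$, where $v$ is a sequence of $D$ digits and $w\in W$. The secret contains an independent uniform key $\sigma[v_{<\ell}]$ for each proper prefix, and an independent copy $\sigma[v]$ of the old secret for each $v$. The payoff is
$$R^{-D-1}P_{\sigma[v]}[(k,w),j]+\sum_{\ell\text{ of }j}R^{-\ell}\,\Psi_\ell(A_\ell)-2\nu,$$
where
$$\Psi_\ell(A)=\big(\theta_{A,\sigma[v_{<\ell}]}+\mathrm{off}_{d(A)}\big)(\mu_\ell(k'))-\tfrac1D\,\mathbb 1[v_\ell\ne d(A)].$$
Since $|\Psi_\ell|\le10b$, the payoff lies in $[-1,1]$.

*Play.* The optimizer visits the sequences $v$ in lexicographic order. For each $v$, it plays the old trap for $T_0$ rounds with secret $\sigma[v]$. It appends to each outcome a uniformly random level $\ell'$ and the symbol $\mathrm{enc}_{\sigma[v_{<\ell'}]}(v_{\ell'})$.

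Averaging over $\ell'$ cancels the $\mathrm{off}$ term against the last term of $\Psi_\ell$. The remaining bet has mean zero given the history, by Lemma 3.1(b). During these $T_0$ rounds, all of the learner's additional information is independent of $\sigma[v]$ and of the old trap's draws. So the old payoff has mean at least $g$, and the new payoff has mean at least $R^{-D-1}g-2\nu=g'$.

*Commitment.* Fix a secret, a mixed strategy $\xi$ with outcome distribution $x$, and a best response $y$. Audits do not affect costs, so every audit used by $y$ at level $\ell$ maximizes $\mathrm{sc}_A(\mu_\ell(x))$. The marginal $\bar y$ on old actions is feasible and within $\varepsilon/(1-\varepsilon)\le2\varepsilon$ of optimal in the old game. Hence the group that owns level $\ell$ has probability $p_\ell\ge1/(5m)$.

Draw one action from $y$ conditioned on each group. This yields audits $A_1,\dots,A_D$. By linearity, the payoff plus $2\nu$ is the expectation, over these audits and over $(k',v,w)\sim\xi$, of
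$$R^{-D-1}P_{\sigma[v]}[(k,w),:]\,\bar y+\sum_{\ell=1}^Dp_\ell R^{-\ell}\,\Psi_\ell(A_\ell).\tag{7}$$

Fix the audits and let $v^\star=(d(A_1),\dots,d(A_D))$. We claim that replacing $v$ by $v^\star$ cannot decrease (7). Suppose they first differ at level $\ell$.

- The terms of earlier levels do not change.
- The term of level $\ell$ keeps its key and increases by $p_\ell R^{-\ell}/D\ge18bR^{-\ell-1}$.
- At most one later level $i$ has $\mu_i(k')\ne0$. So the later terms decrease by at most $16bR^{-\ell-1}$ in total.
- The old payoff term decreases by at most $2R^{-D-1}\le2bR^{-\ell-1}$.

This proves the claim. With $v=v^\star$, the first term of (7) has mean at most $\nu$, by the choice of $\varepsilon$. By Lemma 3.1(a), the sum has mean at most $\nu\sum_\ell\mu_\ell(x)(\Sigma)=\nu$. The payoff is therefore at most $0$. ∎

### 5.1 Combining the Two Constructions

**Theorem 5.2.** *For every $m\ge1$ there is a constant $c_m$ with the following property. Let $T\ge4$ and $n\ge1$ be integers with $n^{m+1}\le T$, and put $\Xi=2^{c_m\sqrt{\log T\log\log T}}$. There is a learner's game with $m$ budgets, $\rho=1/2$, at most $\Xi$ outcomes, and at most $\Xi n$ actions such that, against every learner, some non-adaptive optimizer with at most $\Xi T$ actions obtains*
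$$\mathbb E\Big[\sum_{t=1}^TU_O[i_t,j_t]\Big]\ \ge\ \mathtt{BSE}\cdot T+\frac{\mathcal M_m(n,T)}{\Xi}.$$
*This holds even if the learner observes the optimizer's actions and may exceed its budgets.*

*Proof.* Let $\Lambda=\sqrt{\log T\log\log T}$, and call a factor *small* if it is $2^{O_m(\Lambda)}$. Set
$$b=m\lceil\Lambda\rceil,\qquad E=\lfloor(\log n)/b\rfloor,\qquad N_1=2^{(m+1)bE},\qquad T_0=\lceil T/N_1\rceil .$$
Then $N_1\le n^{m+1}\le T$, and $T_0$ is within a small factor of $T/n^{m+1}$. Apply Proposition 4.1 as follows.

- If $m\le4$, take $D=2$ and $L=T_0$.
- If $m\ge5$, take $D=\max\{2,\lceil(\log T_0)/b\rceil\}$ and $L=1$. Then $T_0\le N\le4^bT_0$.

In both cases the horizon is at least $T_0$. Both $D$ and $(m+1)E$ are at most $2+(\log T)/b$, so $\Gamma$ is small. Hence $g\ge T_0^{-\min\{1/2,\,2/m\}}$ up to a small factor.

If $E\ge1$, now apply Proposition 5.1. It reduces $g$ by a small factor. Since $\log(1/g')=O_m(\log T)$, it multiplies the number of actions by at most $2^{bE}\le n$ times a small factor.

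The resulting trap has horizon at least $N_1T_0\ge T$. Its number of outcomes is small, and its number of labels $N_1N$ is at most $T$ times a small factor. As noted in Section 2, some secret gives a gain of at least $T/2$ times the trap's per-round payoff. This is $\mathcal M_m(n,T)$ up to a small factor. ∎

## 6 A Matching Learner (Low Manipulability and Low Regret)

**Theorem 6.1.** *Fix $m\ge1$. For every learner's game with $m$ budgets and every $T\ge\max\{2,n_L^{m+1}\}$, there is a learner that never exceeds a budget and guarantees:*

1. ***Low manipulability.*** *Every adaptive optimizer, with any number of actions, has gain*
$$O_m\Big(\sqrt{\hat n}\,\mathcal M_m(n_L,T)\log T+\sqrt{T\log T}/\rho\Big).$$
2. ***Low interval regret.*** *The regret on every stationary interval is $O_m(\sqrt{T\log T}/\rho)$, whatever the optimizer does elsewhere.*

The learner follows the outline of [FST26b]. In round $t$, it plays the null action if it has already spent more than $\rho t-1$ of some resource. This keeps it within all budgets. Otherwise the round is *active*. The learner then draws a forecast $f\in\Delta(K)$ from a distribution $F_t$ and plays a fixed vertex $y(f)\in\mathrm{BR}(f)$. Such a vertex uses at most $m+1$ actions.

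A *test* is a sequence of functions $\psi_t(f,k)\in[-1,1]$ with $\sum_kf_k\psi_t(f,k)=0$ for all $f$. Write $\bar\psi_t=\mathbb E_{f\sim F_t}\psi_t(f,k_t)$ in active rounds, and $\bar\psi_t=0$ otherwise.

**Lemma 6.2.** *Given finitely many tests with weights $p_\psi>0$ of total at most $1$, one can choose finitely supported $F_t$ online so that, for every test and every $t\le T$,*
$$\sum_{s\le t}\bar\psi_s\le2\sqrt{T\ln(2/p_\psi)} .$$

*Proof.* Let $\eta_\psi=\sqrt{\ln(2/p_\psi)/T}$. Discard the tests with $\eta_\psi>1/2$, for which the claim is trivial. Consider the potential $\sum_\psi p_\psi\prod_{s\le t}(1+\eta_\psi\bar\psi_s)$. Its increase in an active round is $\mathbb E_{f\sim F_t}B(f,k_t)$, where $B$ is bounded, is known before the round, and satisfies $\sum_kf_kB(f,k)=0$.

Some convex combination of the vectors $B(f,\cdot)$ has all coordinates below $1/T$. Otherwise a separating hyperplane gives $x\in\Delta(K)$ with $\sum_kx_kB(f,k)\ge1/T$ for all $f$, which fails at $f=x$. Use this combination as $F_t$.

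The potential then never exceeds $2$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we obtain $\eta_\psi\sum_{s\le t}\bar\psi_s\le\ln(2/p_\psi)+\eta_\psi^2T$. ∎

We also use Bronshtein's theorem [Bro76]. It states that the convex functions on $[0,1]^m$ with a fixed uniform bound and a fixed Lipschitz constant have an $\varepsilon$-net in the supremum norm of size $\exp(O(\varepsilon^{-m/2}))$. The hidden constant depends only on $m$ and the two bounds.

*Proof of Theorem 6.1.* For a function $\phi(f,k)$, let $\phi^\circ(f,k)=\phi(f,k)-\sum_{k'}f_{k'}\phi(f,k')$. We apply Lemma 6.2 once, to two families of tests.

*Tests for spending and regret.* For each resource $i$, include the test $(C^i[k,:]\,y(f))^\circ$. Linear programming duality gives multipliers $\lambda(f)\ge0$ such that, for every action $j$,
$$\mathrm{gap}_j(f,k)=U_L[k,j]+\sum_i\lambda_i(f)\big(\rho-C^i[k,j]\big)-U_L[k,:]\,y(f)$$
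has nonpositive mean under $k\sim f$. Taking $j$ to be the null action shows that $\|\lambda(f)\|_1\le1/\rho$, so $|\mathrm{gap}_j|\le2/\rho$. For each $j$ and $t_0\in[T]$, include the test $\frac\rho4\mathbb 1[t\ge t_0]\,\mathrm{gap}_j^\circ$.

Split weight $1/2$ equally among these $m+n_LT$ tests. Each partial sum is then at most some $\Delta=O_m(\sqrt{T\log T})$.

Since $y(f)$ is feasible for $f$, the spending on resource $i$ through round $t$ is at most $\rho$ times the number of active rounds so far, plus $\Delta$, plus a martingale $Y^i_t$ with increments in $[-1,1]$. At the last inactive round $t$, some resource has spending above $\rho t-1$. So there are at most $(1+\Delta+\max_{i,t}|Y_t^i|)/\rho$ inactive rounds. Doob's inequality gives $\mathbb E\max_{i,t}|Y^i_t|\le2m\sqrt T$. The expected number of inactive rounds is thus $O_m(\sqrt{T\log T}/\rho)$.

On a stationary interval, average the gap tests that begin with the interval over $j\sim y^\star$. The outcome is independent of the current forecast and $y^\star$ is feasible, so the multiplier terms have nonnegative expectation. The regret over active rounds is therefore at most $4\Delta/\rho$. Adding the inactive rounds proves part 2.

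*Tests for manipulation.* For an optimizer, let $g_k(y)$ be its best payoff against $y$ among its actions that induce $k$. If some outcome is induced by no action, it is not part of the game. By the definition of the benchmark,
$$\sum_kf_k\,g_k(y(f))\le\mathtt{BSE}\qquad\text{for every }f.\tag{8}$$
Let $\mathcal G$ consist of the tests $(g_k(y(f)))^\circ$ over all possible optimizers.

For each $k$ and each tuple of $m+1$ actions, $g_k$ is a maximum of affine functions of the $m$ mixing weights. It extends to a convex function on $[0,1]^m$ with bound $m+1$ and Lipschitz constant $\sqrt m$. By Bronshtein's theorem, $\mathcal G$ has $2^{-l}$-nets $\mathcal G_l\subseteq\mathcal G$ with
$$\ln|\mathcal G_l|=O_m\big(\hat n\,n_L^{m+1}2^{lm/2}\big).$$

Put $\mathcal G_0=\{0\}$, $\varepsilon=\mathcal M_m(n_L,T)/T\le1$, and $l^\star=\lceil\log(2/\varepsilon)\rceil$. For $1\le l\le l^\star$ and $\phi\in\mathcal G_l$, let $\phi'$ be a nearest member of $\mathcal G_{l-1}$. Include the test $2^{l-1}(\phi-\phi')$ with weight $2^{-l-1}/|\mathcal G_l|$.

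Every $\phi\in\mathcal G$ is within $\varepsilon$ of a telescoping sum of such differences. Hence
$$\sum_t\bar\phi_t\le\varepsilon T+O_m\Big(\sqrt{\hat n\,n_L^{m+1}T}\ \sum_{l=1}^{l^\star}2^{l(m/4-1)}\Big)=O_m\big(\sqrt{\hat n}\,\varepsilon T\log T\big).$$
For $m\le4$, the last step holds because each summand is at most $1$ and $\sqrt{n_L^{m+1}T}=\varepsilon T$. For $m\ge5$, each summand is $O_m(\varepsilon^{1-m/4})$ and $\sqrt{n_L^{m+1}T}=\varepsilon^{m/4}T$.

By (8), this bounds the gain over active rounds. Adding the inactive rounds proves part 1. ∎
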